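# A SHARP REGULARITY THRESHOLD FOR THE REGULARIZED MONGE–KANTOROVICH FLOW

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long-time behavior of the heat-regularized minimizing flow of Angenent, Haker, and Tannenbaum. The cost is quadratic and the two densities are equal and uniform, so the optimal map is the identity. On a cube of dimension $d\ge2$ we consider measure preserving perturbations whose reflected extensions lie in the Hölder–Zygmund class of order $s>1$. All sufficiently small perturbations return to the identity in $C^1$ if and only if $s>(d+1)/2$. Above this threshold the error decays like a power of $1/\log t$, and we find the critical exponent. On the disc, for every $\alpha<1/2$, there are arbitrarily small $C^{1,\alpha}$ perturbations whose gradients are unbounded as $t\to\infty$. On a ball of even dimension $d\ge4$ this happens for arbitrarily small rigid rotations.

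**Key words.** optimal transport, gradient flows, spherical partial sums, $p$-variation, Pinsky phenomenon

**AMS subject classifications.** 49Q22, 35B35, 35B40, 42B08

**1. Introduction.** In this paper, we ask how smooth a perturbation of an optimal map must be for the regularized flow of Angenent, Haker, and Tannenbaum [2] to remove it. We find that the smoothing which makes their flow global in time also creates an instability, and on a cube we locate the exact regularity at which it sets in.

The Monge–Kantorovich problem asks for the cheapest map that carries one given measure to another. We treat its simplest instance. Both measures are Lebesgue measure on one domain $\Omega\subset\mathbb R^d$, $d\ge2$, and the cost of a measure preserving map $u:\Omega\to\Omega$ is
$$M(u)=\frac12\int_\Omega|u(x)-x|^2\,dx .$$
The optimal map is the identity.

**1.1. The regularized flow.** The flow of [2] lowers $M$ by rearranging the domain of the map:
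$$\partial_tu^t+v^t\cdot\nabla u^t=0,\qquad v^t=\mathcal P\mathcal A^2\mathcal P(u^t-\mathrm{id}).\tag{1}$$
Here $\mathcal P$ is the Helmholtz projection and $\mathcal A=e^{\varepsilon\Delta}$, with $\varepsilon>0$ fixed. We use the operators of [2, section 8]. On a smooth domain, $\Delta$ is the Neumann Laplacian, acting on each component. On the cube $[0,\pi]^d$, a vector field is first extended to be *symmetric*, that is, $2\pi$ periodic and equivariant under each reflection $x_j\mapsto-x_j$, and $\Delta$ is the periodic Laplacian.

By [2, Theorem 9.1], problem (1) has a unique global solution. Its $\omega$-limit set, taken in the weak topology of measures, consists of critical points. For $C^{1,\alpha}$ data, [2, Lemma 11.1] gives a $C^{1,\alpha}$ bound for a short time, uniformly in $\varepsilon$.

Brenier [3] related the flow to convection and studied a regularization by the Stokes operator. For the unregularized flow, $\mathcal A=I$, Mecherbet and Sueur [12] studied the analyticity of trajectories. The result closest to ours is that of Nguyen and Nguyen [13], also for $\mathcal A=I$. They proved that small $H^k$ perturbations, $k>1+d/2$, of the gradient of a smooth uniformly convex function converge exponentially to the optimal map, both in smooth domains and in the periodic setting. We will see that this stability can be lost for every $\varepsilon>0$.

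**1.2. Results.** Put
$$s_*=\frac{d+1}2 .$$
Let $\mathfrak C^s$ be the space of symmetric vector fields in the Hölder–Zygmund class $B^s_{\infty,\infty}$. For $s=1+\alpha\in(1,2)$ this is the space $\mathfrak C^{1,\alpha}$ of [2]. We call a $C^1$ diffeomorphism $u$ of $\mathbb R^d$ *admissible* if $u-\mathrm{id}$ is symmetric and $\det\nabla u=1$. Such a map restricts to a measure preserving diffeomorphism of the cube.

THEOREM 1.1. *Let $\Omega=[0,\pi]^d$, $s>s_*$, and $0<\sigma<s-s_*$. There are $\delta_0,C>0$, depending on $d,\varepsilon,s,\sigma$, such that for every admissible $u^0$ with $\delta=\|u^0-\mathrm{id}\|_{\mathfrak C^s}\le\delta_0$ the solution of* (1) *satisfies*
$$\|u^t-\mathrm{id}\|_{C^1}\le C\delta\,\big(\log(2+t)\big)^{-\sigma/2}\qquad(t\ge0).$$

The threshold cannot be lowered, and $\sigma$ cannot exceed $s-s_*$.

THEOREM 1.2. *Let $\Omega=[0,\pi]^d$ and $s\ge s_*$. There is $c=c(d,\varepsilon,s)>0$ such that for every sufficiently small $\delta>0$ one can find an admissible $u^0$ with $\|u^0-\mathrm{id}\|_{\mathfrak C^s}\le\delta$, for which $u^t\to\mathrm{id}$ in $L^2$ and*
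$$\limsup_{t\to\infty}\ (\log t)^{(s-s_*)/2}\,\|\nabla u^t-I\|_\infty\ge c\delta .$$
*With $\delta$ and $s'<s$ fixed, $\|u^0-\mathrm{id}\|_{\mathfrak C^{s'}}$ can be made arbitrarily small.*

For $s=s_*$ this solution has no limit in $C^1$. By compactness it is then unbounded in $C^{1,\beta}$ for every $\beta>0$. So on a square, the identity attracts a $\mathfrak C^{1,\alpha}$ neighborhood in the $C^1$ norm exactly when $\alpha>1/2$. On a cube of dimension $d\ge3$ it does so for no $\alpha\in(0,1)$.

On a ball we obtain a stronger form of instability, and in even dimensions $d\geq 4$ no amount of smoothness prevents it.

THEOREM 1.3. *Let $d$ be even and let $\Omega$ be the unit ball of $\mathbb C^{d/2}$.*

(a) *If $d\ge4$ and $u^0(x)=e^{i\theta}x$ with $0<\theta<\pi$, then for all large $t$*
$$\sup_{0\le\tau\le t}\|\nabla u^\tau\|_\infty\ge(\log t)^{1/17}.$$

(b) *If $d=2$ and $0<\alpha<1/2$, there are measure preserving diffeomorphisms $u^0$, equal to the identity near $\partial\Omega$ and arbitrarily close to it in $C^{1,\alpha}$, for which $\sup_{t\ge0}\|\nabla u^t\|_\infty=\infty$.*

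Under the unregularized flow the same initial maps converge to the identity exponentially in $C^1$ (see section 6.1). We have not tried to optimize the exponent in (a).

**1.3. Spherical summation.** Set
$$k_\ell=e^{-2\varepsilon|\ell|^2},\qquad T(N)=e^{2\varepsilon N^2}.$$
On the cube, the linearized flow multiplies the $\ell$th Fourier coefficient of a divergence-free perturbation by $e^{-tk_\ell}$. At time $T(N)$ this factor passes from nearly $0$ to nearly $1$ within a distance of order $1/N$ of the sphere $|\ell|=N$. The linearized flow therefore subtracts a *spherical partial sum* from the initial perturbation.

It is classical that linear gradient flows act as spectral filters [7], and slow convergence caused by a fixed heat kernel has been studied for other nonlinear flows [17]. It is also classical that spherical sums have Lebesgue constants of order $N^{(d-1)/2}$ (see [1]), and that they can diverge at a point because of a singularity elsewhere [14]. These facts suggest the value $s_*=1+(d-1)/2$. Theorem 1.3(a) is a nonlinear version of the last one, the Pinsky phenomenon.

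The main difficulty is to control the nonlinear equation down to $s_*$. Summing the Fourier coefficients of $\nabla v$ absolutely would require $s>1+d/2$, which in the plane excludes every $C^{1,\alpha}$. We use cancellation in time instead. We treat $\int v\,dt$ as a signal of finite $p$-variation, in the manner of Young [18] and Lyons [11], and estimate it with Stein's square function. This occupies sections 2–4. The examples are constructed in sections 5 and 6.

**2. The flow on a cube.** In sections 2–5 we work on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with normalized measure. Constants may depend on $d$, $\varepsilon$, $s$, and $\sigma$.

A function has *degree at most $L$* if its spectrum lies in $\{|\ell|\le L\}$. We write $S_L$ for the orthogonal projection onto such functions. We also use the smooth cutoff $Q_L=\chi(|D|/L)$, where $0\le\chi\le1$, $\chi=1$ on $[0,1]$, and $\chi=0$ on $[2,\infty)$.

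The solution of (1) is $u^t=u^0\circ a^t$, where $a^t$ is the inverse of the flow of $v$. It is admissible if $u^0$ is. The displacement $z=u-\mathrm{id}$ has mean zero and satisfies
$$\partial_tz+v+v\cdot\nabla z=0,\qquad v=\mathcal Kz,\qquad\mathcal K=e^{2\varepsilon\Delta}\mathcal P.\tag{2}$$
Hence
$$\frac12\frac d{dt}\|z\|_2^2=-(\mathcal Kz,z)\le0 .\tag{3}$$
In particular $|\hat v^t(\ell)|\le k_\ell\|z^0\|_2$. So $v^t$ is an entire function, and
$$\int_0^{T(N)}|\hat v^t(\ell)|\,dt\le e^{-\varepsilon|\ell|^2}\|z^0\|_2\qquad\text{for }|\ell|\ge2N.\tag{4}$$

LEMMA 2.1. *Let $N\ge1$ and $t_*\le T(N)$. If $\|\nabla z^t\|_\infty\le\frac12$ on $[0,t_*]$, then $\int_0^{t_*}\|v^t\|_2\,dt\le CN\|z^0\|_2$.*

*Proof.* The function $q=(\mathcal Kz,z)$ satisfies $q'=-2\|v\|_2^2-2(v,v\cdot\nabla z)\le-\|v\|_2^2$. By (3),
$$\int_0^{t_*}(1+t)\|v\|_2^2\,dt\le q(0)+\int_0^{t_*}q\,dt\le\tfrac32\|z^0\|_2^2 .$$
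Now apply the Cauchy–Schwarz inequality. ∎

The next lemma says that the gradient part of the displacement is of second order.

LEMMA 2.2. *There is a matrix-valued polynomial $B$ with $B(0)=0$ such that every admissible map $\mathrm{id}+z$ satisfies*
$$(I-\mathcal P)z=-(I-\mathcal P)\big(B(\nabla z)z\big).$$

*Proof.* By the Piola identity, in the sense of distributions,
$$0=\det(I+\nabla z)-1=\operatorname{div}\int_0^1\operatorname{adj}(I+\tau\nabla z)\,z\,d\tau .$$
Take $B(X)=\int_0^1\operatorname{adj}(I+\tau X)\,d\tau-I$. ∎

Since $\mathcal P$ is bounded on $L^4$, we can fix $c_0\in(0,\frac12]$ such that, for admissible maps,
$$\|\nabla z\|_\infty\le c_0\quad\Longrightarrow\quad\|z\|_4\le2\|\mathcal Pz\|_4 .\tag{5}$$

**3. Variation norms.** In this section, we estimate the linear flow in norms that measure oscillation in time at each point of space.

**3.1. Notation.** For a function $f$ on an interval, let
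$$[f]_p=\sup_{t_0<\dots<t_n}\Big(\sum_i|f(t_i)-f(t_{i-1})|^p\Big)^{1/p},\qquad|f|_p=\sup|f|+[f]_p .$$
The norm $|\cdot|_p$ is submultiplicative. For $1\le p<2$, continuous $f$, and $g\in C^1$, Young's inequality [18] states that
$$\Big|\int_{t_0}^{\,\cdot}f\,dg\Big|_p\le C_p\,|f|_p\,[g]_p ,\tag{6}$$
with $C_p$ independent of the interval.

For a function $f^t(x)$ we first take these quantities in $t$ and then take the $L^q$ norm in $x$. The results are denoted by $[f]_{q,p}$ and $|f|_{q,p}$. The inequalities of Hölder and Minkowski give
$$[f]_{q,p}\le[f]_{q,2}^{1-\theta}[f]_{q,1}^\theta\quad\text{for }p=\frac2{1+\theta},\qquad[f]_{q,1}\le\int\|\partial_tf\|_q\,dt .\tag{7}$$

Convolutions in $x$ obey the usual $L^q$ bounds in these norms. Bernstein's inequalities therefore hold: on functions of degree at most $L$, a derivative costs a factor $CL$, and raising $q$ to $q'$ costs $CL^{d/q-d/q'}$. For $L\geq 2$ the operator $\mathcal PQ_L$ costs $C\log L$, since each dyadic piece of its kernel has bounded $L^1$ norm.

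**3.2. The homogeneous equation.** We use two results from harmonic analysis.

The first concerns Stein's square function on $\mathbb R^d$,
$$\mathcal G^\nu f=\Big(\int_0^\infty\big|\partial_r(1-|D|^2/r^2)_+^\nu f\big|^2\,r\,dr\Big)^{1/2}.$$
It is bounded on $L^4(\mathbb R^d)$ for $d\geq2$ and $\nu>d/4$. This is due to Carbery [4] for $d=2$ and goes back to Christ [5] and Seeger [15] for $d\ge3$. The statement used here is contained in [10, Theorem 1.2].

The second is Sogge's cluster estimate [16]. If $d\ge3$ and $g$ is a function on $\mathbb T^d$ with spectrum in $\{r\le|\ell|\le r+1\}$, then
$$\|g\|_4\le C(1+r)^{(d-2)/4}\|g\|_2 .\tag{8}$$

LEMMA 3.1. *Let $g$ be divergence free, of mean zero, and of degree at most $L$, where $L\ge2$. For every $\eta>0$ one has, on $0\le t<\infty$,*
$$|e^{-t\mathcal K}g|_{4,2}\le C_\eta L^{(d-2)/4+\eta}\|g\|_4 .$$

*Proof.* Since $e^{-tk_\ell}=\int_{tk_\ell}^\infty e^{-r}dr$, we have
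$$e^{-t\mathcal K}g=\int_0^\infty e^{-r}\big(g-S_{\rho(t/r)}g\big)\,dr,\qquad\rho(\tau)=\Big(\frac{\log_+\tau}{2\varepsilon}\Big)^{1/2}.$$
The function $\rho$ is monotone, and $e^{-t\mathcal K}g\to0$ as $t\to\infty$. It therefore suffices to bound $[\Sigma]_{4,2}$, where $\Sigma(\lambda)=S_{e^\lambda}g$.

For $\phi\in C_c^\infty(\mathbb R)$ and $0<h\le1$, put
$$G_{\phi,h}f=\Big(\frac1h\int_{\mathbb R}\Big|\phi\Big(\frac{\lambda-\log|D|}h\Big)f\Big|^2d\lambda\Big)^{1/2}.$$
On $\mathbb R^d$ we apply Plancherel's theorem in $\lambda$ and in $\log r$, as in [8]. This gives, pointwise,
$$(G_{\phi,h}f)^2=\frac h{2\pi}\int|\hat\phi(h\tau)|^2\,\big||D|^{-i\tau}f\big|^2d\tau,\qquad(\mathcal G^\nu f)^2\asymp\int\frac{\big||D|^{-i\tau}f\big|^2}{(1+|\tau|)^{2\nu}}\,d\tau .$$
The second relation holds because the Mellin transform of $y(1-y)_+^{\nu-1}$ is $\Gamma(\nu)\Gamma(1-i\tau)/\Gamma(1+\nu-i\tau)$, whose modulus is comparable to $(1+|\tau|)^{-\nu}$. Thus $G_{\phi,h}f\le Ch^{1/2-\nu}\mathcal G^\nu f$. De Leeuw's transference argument [9], which applies equally to Hilbert space valued multipliers, now gives on the torus
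$$\|G_{\phi,h}g\|_4\le C_\eta h^{-(d-2)/4-\eta}\|g\|_4 .$$

If $d\ge3$ and $h\le1/L$, then each function in the integral defining $G_{\phi,h}g$ has spectrum in a shell of bounded width. In that case Minkowski's inequality, (8), and Parseval's identity give $\|G_{\phi,h}g\|_4\le CL^{(d-2)/4}\|g\|_2$. Hence in every dimension
$$\|G_{\phi,h}g\|_4\le C_\eta L^{(d-2)/4+2\eta}\|g\|_4\qquad\text{for }(4L)^{-2}\le h\le1.\tag{9}$$

Choose a smooth function $H$ which is $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, and let $\Sigma_h(\lambda)=H((\lambda-\log|D|)/h)g$. The jumps of $\Sigma$ lie in $[0,\log L]$ and are at least $1/(2L^2)$ apart. If $h_0$ is a power of two between $1/(16L^2)$ and $1/(8L^2)$, then $\Sigma_{h_0}$ passes through all values of $\Sigma$ in order. So $[\Sigma]_2\le[\Sigma_{h_0}]_2$.

For all $a<b$ and $h>0$ one has $|f(b)-f(a)|^2\le C\int_a^b(h^{-1}|f|^2+h|f'|^2)$. With $\phi(y)=H(y)-H(y/2)$ this yields
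$$[\Sigma_h-\Sigma_{2h}]_2\le C\big(G_{\phi,h}g+G_{\phi',h}g\big).$$
Also $[\Sigma_1]_2\le[\Sigma_1]_1\le C(\log L)^{1/2}G_{H',1}g$. Sum over the $O(\log L)$ dyadic values of $h$ between $h_0$ and $1$, and use (9). Since $\eta$ is arbitrary, the lemma follows. ∎

**3.3. The inhomogeneous equation.** In $L^2$ there is only an arbitrarily small loss.

LEMMA 3.2. *Let $F^t$, $t_0\le t\le t_1$, be a $C^1$ family of divergence-free fields of degree at most $L$. Assume $[F]_{2,2}\le A$ and $\int\|\partial_tF\|_2\,dt\le\Lambda A$, where $L,\Lambda\ge1$. Then for every $\eta>0$*
$$Y^t=\int_{t_0}^te^{-(t-\tau)\mathcal K}\,dF^\tau\qquad\text{satisfies}\qquad|Y|_{2,2}\le C_\eta(L\Lambda)^\eta A .$$

*Proof.* Let $f$ be a $C^1$ path of functions of degree at most $L$, and let $\operatorname{Var}_pf$ be its $p$-variation as a path in the Hilbert space $L^2$. We claim that for $0<\theta<1$
$$\operatorname{Var}_2f\le[f]_{2,2}\le C_\theta(\operatorname{Var}_2f)^{1-\theta}(\operatorname{Var}_1f)^\theta .\tag{10}$$
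The first inequality is immediate. For the second we use the Rademacher–Menshov argument. Parametrize $f$ with constant speed on $[0,1]$. An interval with dyadic endpoints is a union of dyadic intervals $I$, at most two of each length. So at each point $x$
$$[f]_2\le\sqrt2\sum_{j\ge0}\Big(\sum_{|I|=2^{-j}}|f(\sup I)-f(\inf I)|^2\Big)^{1/2}.$$
The $L^2$ norm of the $j$th term is at most $\min(\operatorname{Var}_2f,\,2^{-j/2}\operatorname{Var}_1f)$, and (10) follows. The same proof on the Fourier side gives (10) with $(\sum_\ell[\hat f(\ell)]_2^2)^{1/2}$ as its middle term.

Extend $F$ as a constant for $t<t_0$. Integration by parts gives
$$\hat Y^t(\ell)=\hat F^t(\ell)-\int_0^\infty k_\ell e^{-k_\ell r}\hat F^{t-r}(\ell)\,dr ,$$
so $[\hat Y(\ell)]_p\le2[\hat F(\ell)]_p$ for $p=1,2$. For $p=2$, the two versions of (10) give $\operatorname{Var}_2Y\le C\Lambda^\theta A$. For $p=1$, summation over $\ell$ gives $\operatorname{Var}_1Y\le CL^{d/2}\Lambda A$. Apply (10) to $Y$, take $\theta$ small, and note that $Y^{t_0}=0$. ∎

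**4. Convergence above the threshold.** In this section, we prove Theorem 1.1. Fix $0<\sigma<s-s_*$ and put
$$m=1+\frac d4+\sigma,\qquad\sigma'=s-s_*-\sigma>0,\qquad\text{so that}\quad s-\frac{d-2}4=m+\sigma'.$$
Since $\sigma$ is arbitrary, it is enough to obtain the decay estimate for every exponent smaller than $\sigma$.

**4.1. The a priori assumption.** Let $N$ range over $1,2,4,\dots$, and set $I_1=[0,T(1)]$ and $I_N=[T(N/2),T(N)]$ for $N\ge2$. We fix $t_*<\infty$ and intersect all time intervals with $[0,t_*]$. With $V^t=\int_0^tv^\tau d\tau$, we assume that on each $I_N$
$$\sup_t\|\nabla z^t\|_\infty\le c_0,\qquad\sup_t\|z^t\|_4+[V]_{4,2}\le\delta_1N^{-m}.\tag{11}$$
Here $\delta\le\delta_1\le1$. All constants below are independent of $t_*$, $N$, $\delta$, and $\delta_1$. We call a quantity *negligible* if it is $O(\delta N^{-K})$ for every $K$.

Let $V_N=Q_{2N}V$. On $[0,T(N)]$, (4) shows that for each fixed $c$
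$$\sum_\ell e^{c|\ell|}\big[\hat V(\ell)-\hat V_N(\ell)\big]_1\quad\text{is negligible.}\tag{12}$$
Lemma 2.1 and Bernstein's inequality give the crude bound
$$[V_N]_{4,1}\le C\delta N^{1+d/4}\le C\delta_1N^m .\tag{13}$$

**4.2. The rearrangement maps.** We first show that, up to time $T(N)$, the rearrangement creates no scales much below $1/N$.

LEMMA 4.1. *If $\delta_1$ is small, then for $t\le T(N)$ and $k\ge1$*
$$\|\nabla^k(a^t-\mathrm{id})\|_\infty\le C_k\delta_1N^{k-1}.$$
*In particular $\|\nabla z^t\|_\infty\le C\delta_1$.*

*Proof.* Use (7) with $\theta=\sigma/(4m)$. By (11), (13), and Bernstein's inequality, $[V_N]_{\infty,p}\le C\delta_1N^{-1-\sigma/2}$ on $I_N$. Together with (12), this gives
$$\sum_{\alpha\in\mathbb N^d}\frac{(4/N)^{|\alpha|}}{\alpha!}[\partial^\alpha V]_{\infty,p}\le C\delta_1N^{-1-\sigma/2}.$$

Let $x,y\in\mathbb R^d$ with $|y|\le2/N$, and let $t_1\in I_N$. Follow the complex trajectory $x+\xi(t)$ of $v$ backward in $I_N$, starting from $\xi(t_1)=iy$. Taylor expansion at $x$ gives
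$$\xi(t)=iy+\sum_\alpha\frac1{\alpha!}\int_{t_1}^t\xi^\alpha\,d\big(\partial^\alpha V(x)\big).$$
As long as $|\xi|_p\le4/N$, (6) yields $[\xi]_p\le C\delta_1N^{-1-\sigma/2}$. For small $\delta_1$ this implies $|\xi|_p\le3/N$, so by continuity the bound persists to the left endpoint of $I_N$.

Let $X_N$ be the backward flow from $t_1$ to that endpoint. It is holomorphic for $|\operatorname{Im}x|<2/N$, and Cauchy's estimate gives $|\nabla X_N-I|\le C\delta_1N^{-\sigma/2}$ for $|\operatorname{Im}x|\le1/N$. As $X_N$ is real on $\mathbb R^d$, it enlarges imaginary parts in this strip by a factor of at most $1+C\delta_1N^{-\sigma/2}$. The product of these factors over all dyadic $N$ is at most $1+C\delta_1\le2$.

It follows that $a^{t_1}=X_1\circ X_2\circ X_4\circ\dots\circ X_N$ is holomorphic for $|\operatorname{Im}x|<1/(2N)$, with $|\nabla a^{t_1}-I|\le C\delta_1$ there. Cauchy's estimates complete the proof. ∎

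LEMMA 4.2. *Let $\delta_1$ be small and $\kappa>0$. If $t\le T(N)$ and $L\ge N^{1+\kappa}$, then*
$$\|(I-Q_L)z^t\|_\infty\le C_\kappa\delta_1L^{-s}.$$

*Proof.* Write $z^t=f+((I-Q_L)z^0)\circ a^t$, where $f=a^t-\mathrm{id}+(Q_Lz^0)\circ a^t$. The second summand is $O(\delta L^{-s})$. We have $\|\nabla^jQ_Lz^0\|_\infty\le C_j\delta(L^{j-s}+\log2L)$, so the chain rule and Lemma 4.1 give
$$\|(I-Q_L)f\|_\infty\le C_kL^{-k}\|\nabla^kf\|_\infty\le C_k\delta_1\big(L^{-s}+(N/L)^k\log2L\big).$$
Choose $k$, depending on $\kappa$, so large that $(N/L)^k\le L^{-s-1}$. ∎

**4.3. Improving the assumption.** The factor $2^{-m-1}$ in the next statement allows for the change of weight between consecutive intervals.

PROPOSITION 4.3. *There is $N_1$ such that, if* (11) *holds with $\delta_1$ small, then on $I_N$ for all $N\ge N_1$*
$$\sup_t\|z^t\|_4+[V]_{4,2}\le2^{-m-1}\delta_1N^{-m}.$$

*Proof.* Let $\kappa>0$ be small and let $N$ be large in terms of $\kappa$. Choose a dyadic $N_0\in[N^{1-\kappa},2N^{1-\kappa})$ and put
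$$t_0=T(N_0),\qquad J=[t_0,T(N)],\qquad L=N^{1+\kappa},\qquad p=\frac2{1+\kappa}.$$
Then $L\ge2N$ and $N_0^{1+\kappa}\le N/8$. We write $A\lessapprox A'$ for $A\le C_\kappa N^{C\kappa}A'$, where the $C$ in the exponent does not depend on $\kappa$. Variation norms are taken on $J$ unless stated otherwise. Summing (11) over the intervals that make up $J$, and using (7) and (13), we get
$$\|z^{t_0}\|_4+[V_N]_{4,p}\lessapprox\delta_1N^{-m},\qquad L\,[V_N]_{\infty,p}\lessapprox N^{-\sigma}.\tag{14}$$

*Step 1: the variation of $z$.* Let $Z_j=|Q_{4^jL}z|_{4,p}$. By (2), (12), and the bound on $\nabla z$,
$$z^t=z^{t_0}-(V_N^t-V_N^{t_0})-\int_{t_0}^tdV_N\cdot\nabla z$$
up to an error with negligible norm $|\cdot|_{\infty,1}$. Apply $Q_{4^jL}$. Since $V_N$ has degree at most $4N\le2L$, we may then replace $z$ in the integral by $Q_{4^{j+1}L}z$. For small $\kappa$, (6) and (14) give
$$Z_j\le C_\kappa\delta_1N^{-m+C\kappa}+C_{j,\kappa}N^{-\sigma/2}Z_{j+1}.$$
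On the other hand $\|\partial_tz\|_2\le2\|v\|_2$, so Lemma 2.1 gives $Z_j\le C_j\delta NL^{d/4}$. The power of $N$ here does not depend on $j$. A fixed number of iterations therefore yields
$$Z_1\lessapprox\delta_1N^{-m}.\tag{15}$$

*Step 2: the nonlinear term.* The field $y=\mathcal PQ_Lz$ satisfies
$$\partial_ty+\mathcal Ky=\partial_tF,\qquad F^t=-\mathcal PQ_L\int_{t_0}^tv\cdot\nabla z\,d\tau .\tag{16}$$
Thus $y^t=e^{-(t-t_0)\mathcal K}y^{t_0}+Y^t$, with $Y$ as in Lemma 3.2. Apply (6) at each point and then Hölder's inequality in $x$. Up to a negligible error,
$$[F]_{2,2}\le C_\kappa L(\log L)\,[V_N]_{4,p}\,Z_1\lessapprox\delta_1N^{1-2m}.$$
Lemma 2.1 gives $\int_J\|\partial_tF\|_2\,dt\le C\delta N$. By Lemma 3.2 and Bernstein's inequality,
$$[F]_{4,2}+|Y|_{4,2}\lessapprox\delta_1N^{1+d/4-2m}=\delta_1N^{-m-\sigma}.\tag{17}$$

*Step 3: the linear term.* Write $y^{t_0}=Q_{N/8}y^{t_0}+g$. For $|\ell|\le N/4$ and $t\in I_N$ we have $(t-t_0)k_\ell\ge\frac12e^{3\varepsilon N^2/8}$. The evolution of the first summand thus has negligible norm $|\cdot|_{4,2}$ on $I_N$.

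Lemma 4.2, applied at time $T(N_0)$ with cutoff $N/8$, gives $\|g\|_4\le C_\kappa\delta_1N^{-s}$. By Lemma 3.1,
$$|e^{-(t-t_0)\mathcal K}g|_{4,2}\lessapprox\delta_1N^{(d-2)/4-s}=\delta_1N^{-m-\sigma'}.\tag{18}$$

*Step 4: conclusion.* Since $\mathcal Ky=Q_Lv$, (16) says that $Q_LV+y-F$ is constant in time. The variation of $(I-Q_L)V$ is negligible by (4). Moreover, (5) and Lemma 4.2 give $\|z^t\|_4\le2\|y^t\|_4+C_\kappa\delta_1L^{-s}$. Combining these facts with (17) and (18), we find that on $I_N$
$$\sup_t\|z^t\|_4+[V]_{4,2}\lessapprox\delta_1N^{-m-\min(\sigma,\sigma')}.$$
Fix $\kappa$ small, and then take $N_1$ large. ∎

**4.4. Proof of Theorem 1.1.** On $[0,T(N_1)]$ we have $\int\|v\|_\infty dt\le C\delta$, and hence $\|z^t\|_\infty\le C\delta$. If we set $\delta_1=C_1\delta$ with $C_1$ large, the conclusion of Proposition 4.3 therefore holds for $N<N_1$ as well. For small $\delta$, Lemma 4.1 also gives $\|\nabla z^t\|_\infty\le c_0/2$.

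Thus (11) implies a strictly stronger form of itself. It holds for $t_*=0$, so by continuity it holds for every $t_*$.

Finally let $t\in I_N$, let $\kappa>0$ be arbitrary, and put $L=N^{1+\kappa}$. We estimate $Q_Lz^t$ by (11), and the dyadic pieces of $(I-Q_L)z^t$ by Lemma 4.2. This gives
$$\|z^t\|_{C^1}\le C_\kappa\delta_1\big(L^{1+d/4}N^{-m}+L^{1-s}\big)\le C_\kappa\delta\,N^{-\sigma+(1+d/4)\kappa}.$$
Since $N^2\asymp\log(2+t)$ on $I_N$, the theorem follows. ∎

**5. Focusing waves.** In this section, we prove Theorem 1.2. The initial map is a composition of infinitely many small waves. Each one concentrates at a point when the flow reaches its frequency, and is almost completely removed before the next one becomes active.

We use the analytic Wiener norms (compare [6])
$$\langle f\rangle_\rho=\sum_\ell e^{\rho|\ell|}|\hat f(\ell)|,\qquad\rho\ge0 .$$
They are submultiplicative, and none of $\mathcal P$, $I-\mathcal P$, $e^{-t\mathcal K}$ increases them.

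**5.1. A single wave.** Let $L_0=2\sqrt d$.

LEMMA 5.1. *For all large $N$ there is a symmetric divergence-free field $w_N$ of degree at most $2N$ such that*
$$\langle w_N\rangle_0\le\frac CN,\qquad\|w_N\|_\infty\le CN^{-s_*},\qquad\big\|\nabla e^{-T(N+L_0)\mathcal K}w_N\big\|_\infty\ge c>0 .$$

*Proof.* Choose $h\in C_c^\infty(\mathbb R)$ with $h^{(d)}\ge0$ on $(-\infty,L_0+1]$ and $h^{(d)}\ge1$ on $[0,L_0]$. To obtain one, integrate a bump function $d$ times and cut off far to the right. Put
$$f(x)=\sum_{\ell\neq0}|\ell|^{1-d}h^{(d)}(|\ell|-N)\,e^{i\ell\cdot x}.$$
Then $f$ is even in each variable and $\langle f\rangle_0\le C$. By Poisson summation, $f$ is the periodization of
$$f_0(x)=\int h^{(d)}(r-N)\,\mathcal J(r|x|)\,dr,\qquad\mathcal J(r)=\int_{S^{d-1}}e^{ir\omega_1}d\omega .$$

For $r\ge1$ one has $\mathcal J(r)=\sum_\pm e^{\pm ir}b_\pm(r)$, with symbols $b_\pm$ of order $-(d-1)/2$. In particular every derivative of $\mathcal J$ is $O(r^{-(d-1)/2})$ on $(0,\infty)$. If $|x|\le1$, we move the $d$ derivatives from $h$ to $\mathcal J$ and get $|f_0(x)|\le C|x|^d(N|x|)^{-(d-1)/2}$. If $|x|\ge1$, we integrate the exponentials by parts and get $|f_0(x)|\le CN^{-(d-1)/2}|x|^{-d-1}$. Hence $\|f\|_\infty\le CN^{-(d-1)/2}$.

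Define
$$w_N=N^{-4}\big(\partial_1\partial_2^2f,\,-\partial_1^2\partial_2f,\,0,\dots,0\big).$$
It is symmetric and divergence free, and it satisfies the first two bounds. For $t=T(N+L_0)$, the $(1,1)$ entry of $\nabla(w_N-e^{-t\mathcal K}w_N)$ at the origin is
$$N^{-4}\sum_\ell(1-e^{-tk_\ell})\,\ell_1^2\ell_2^2\,|\ell|^{1-d}h^{(d)}(|\ell|-N).$$
The terms with $|\ell|>N+L_0+1$ are exponentially small in $N$, and all others are nonnegative. At least $cN^{d-1}$ lattice points satisfy $N\le|\ell|\le N+L_0$ and $\ell_1,\ell_2\ge N/2$, and each contributes at least $cN^{1-d}$. So the sum is bounded below by a positive constant. Since $\|\nabla w_N\|_\infty\to0$, the third bound follows. ∎

**5.2. One stage of the nonlinear flow.** We compare $u^t$ with an analytic map carried by the same velocity field.

LEMMA 5.2. *For $0<\theta<1$ there is $c_\theta>0$ with the following property. Fix $0<\rho\le\varepsilon$, $0<A\le c_\theta\rho$, and $\bar t\ge0$, and let $\eta>0$ be sufficiently small in terms of these numbers.*

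*Let $u^0,b^0$ be admissible with $\|u^0-b^0\|_\infty\le\eta$. Let $u^t=u^0\circ a^t$ solve* (1)*, and put $\beta^t=b^0\circ a^t-\mathrm{id}$. Suppose that $\langle\beta^{t_0}\rangle_{2\rho}\le A$ for some $t_0\le\bar t$. Then there is a time $t_1$, with $1/\eta\le t_1\le T(\rho^{-1}|\log\eta|)$, such that*
$$\big\|\nabla\big(\beta^t-e^{-(t-t_0)\mathcal K}\beta^{t_0}\big)\big\|_\infty\le C(A/\rho)^2\qquad(t_0\le t\le t_1),\tag{19}$$
$$\langle\beta^{t_1}\rangle_{\rho/|\log\eta|}\le\eta^\theta .\tag{20}$$
*The constant $C$ depends only on $d$.*

*Proof.* Define $L$ by $e^{-\rho L}=\eta^{\sqrt\theta}$, and consider times $t_0\le t\le T(L-1)$. The symbol $o(1)$ refers to $\eta\to0$ and is uniform in $u^0$, $b^0$, and $t_0$.

The difference $g=z-\beta$ is transported by $v$, so $\|g\|_\infty\le\eta$. Put $y=\beta+S_Lg$ and $f=\mathcal K(I-S_L)g$. Then $v=\mathcal Ky+f$, and
$$\partial_ty+\mathcal Ky=-v\cdot\nabla y+q,\qquad q=v\cdot\nabla S_Lg-S_L(v\cdot\nabla g)-f .\tag{21}$$
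Because $\operatorname{div}v=0$, the $\ell$th Fourier coefficient of $v\cdot\nabla g$ has modulus at most $|\ell|\,\|v\|_\infty\eta$. Also $L^{d+1}e^{\rho L}\eta=o(1)$. Hence, for $0\le r\le\rho$,
$$\langle S_Lg\rangle_r+\langle\nabla S_Lg\rangle_r=o(1),\qquad\langle q\rangle_r\le o(1)\langle v\rangle_r+\langle f\rangle_\rho ,$$
and
$$\int_0^{T(L)}\langle f\rangle_\rho\,dt\le\eta\sum_{|\ell|>L}e^{\rho|\ell|-2\varepsilon(|\ell|^2-L^2)}=o(1).$$

Let $r(t)$ solve $r'=-2\langle v\rangle_r$ with $r(t_0)=\rho$, and set $E=\langle\mathcal Py\rangle_r+\langle(I-\mathcal P)y\rangle_r$. Since $\langle v\cdot\nabla y\rangle_r\le\langle v\rangle_r\langle|D|y\rangle_r$, the decrease of $r$ absorbs the transport term in (21). As long as $r>0$ we obtain
$$E'\le-\langle\mathcal Ky\rangle_r+2\langle q\rangle_r\le-\tfrac12\langle v\rangle_r+3\langle f\rangle_\rho .$$
To justify the termwise differentiation, make the same computation for the Galerkin approximations of the linear equation $\partial_t\beta+v\cdot\nabla\beta=-v$, starting with radius $2\rho$. This bounds $\beta$ at a radius strictly larger than $r(t)$.

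Integration gives
$$E(t)+\frac12\int_{t_0}^t\langle v\rangle_r\,d\tau\le2A+o(1)\le3A,\qquad r(t)\ge\rho-12A .\tag{22}$$
If $c_\theta\le1/24$, then $r\ge\rho/2$, and (22) holds up to time $T(L-1)$. In particular $\int\langle v\cdot\nabla y\rangle_{\rho/4}\,dt\le CA^2/\rho$. Since $\|\nabla\cdot\|_\infty\le C\rho^{-1}\langle\cdot\rangle_{\rho/4}$, Duhamel's formula for (21) proves (19) on this whole interval.

By (22) there is $t_1\in[\frac12T(L-1),T(L-1)]$ with $\langle v^{t_1}\rangle_0\le12A/T(L-1)$. For small $\eta$ this time lies in the stated range. Since $S_{L-2}y=S_{L-2}z$, at time $t_1$ we have
$$\langle S_{L-2}\mathcal Py\rangle_0\le12A\,\frac{T(L-2)}{T(L-1)}=O(e^{-\rho L}).$$
We estimate the remaining frequencies by (22), and obtain
$$\langle\mathcal P\beta^{t_1}\rangle_{1/L}=O\big(e^{-(\rho-12A)L}+L^d\eta\big)=o(\eta^\theta),$$
provided $12c_\theta<1-\sqrt\theta$. Finally, $\langle\nabla\beta^{t_1}\rangle_{1/L}\le Cc_\theta+o(1)$. For small $c_\theta$, Lemma 2.2 then gives $\langle\beta^{t_1}\rangle_{1/L}\le2\langle\mathcal P\beta^{t_1}\rangle_{1/L}$. As $\rho/|\log\eta|\le1/L$, this proves (20). ∎

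**5.3. Proof of Theorem 1.2.** Let $\lambda>0$ be small. We choose frequencies $N_1<N_2<\cdots$ with $N_{j+1}\ge2N_j$. Every further requirement below asks only that $N_{j+1}$ be large in terms of $\lambda,N_1,\dots,N_j$. The sequence can therefore be fixed before the solution is known.

*The initial map.* Put $\gamma_j=\lambda N_j^{s_*-s}\le\lambda$, and let $\psi_j$ be the time one map of the field $\gamma_jw_{N_j}$. This map is admissible. Lemma 5.1, Bernstein's inequality, and the differentiated flow equation give
$$\|\nabla^k(\psi_j-\mathrm{id})\|_\infty\le C_k\lambda N_j^{k-s}\qquad(k\ge0).$$
Let $b_0=\mathrm{id}$ and $b_j=\psi_j\circ b_{j-1}$. These maps have Lipschitz constant at most $2$. If $N_j$ is large enough, it follows that $\|b_j-b_{j-1}\|_{C^k}\le C\lambda N_j^{k-s}$ for all integers $0\le k\le s+1$.

Hence the $b_j$ converge in $C^1$ to an admissible map $u^0$, and summing the lacunary series gives
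$$\|u^0-\mathrm{id}\|_{\mathfrak C^{s'}}\le C\lambda N_1^{s'-s}\quad(0<s'\le s),\qquad\|u^0-b_j\|_\infty\le\eta_j:=N_{j+1}^{-s}.\tag{23}$$
Moreover $u^0=\Psi_j\circ b_j$, where $\|\nabla\Psi_j-I\|_\infty\le CN_{j+1}^{1-s}\le\lambda\gamma_j$. Let $u^t=u^0\circ a^t$ be the solution, and put $\beta_j^t=b_j\circ a^t-\mathrm{id}$.

*The induction.* We claim that there are times $\tau_j\le T(N_j)$ with
$$\langle\beta_{j-1}^{\tau_j}\rangle_{2/N_j}\le\lambda\gamma_j/N_j .\tag{24}$$
For $j=1$ take $\tau_1=0$. Assume (24) for some $j$, and abbreviate $N=N_j$ and $w=w_N$. We have $\beta_j^{\tau_j}=\xi(1)$, where
$$\xi'=\gamma_j\,w\circ(\mathrm{id}+\xi),\qquad\xi(0)=\beta_{j-1}^{\tau_j}.$$
We solve this equation in the norm $\langle\cdot\rangle_{2/N}$. Expanding the exponentials in the Fourier series of $w$ gives
$$\langle w\circ(\mathrm{id}+\xi)-w\rangle_{2/N}\le CN^{-1}\big(e^{2N\langle\xi\rangle_{2/N}}-1\big).$$
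It follows that $\langle\xi\rangle_{2/N}\le C\gamma_j/N$ on $[0,1]$, and then that
$$\langle\beta_j^{\tau_j}-\gamma_jw\rangle_{2/N}\le C\lambda\gamma_j/N .\tag{25}$$

Apply Lemma 5.2 to $b_j$, with
$$\theta=1-\frac1{4s},\qquad\rho=\frac1N,\qquad A=\frac{C\gamma_j}N,\qquad\bar t=T(N),\qquad\eta=\eta_j .$$
This is allowed if $\lambda$ is small, $N_1\ge1/\varepsilon$, and $N_{j+1}$ is large. Call the resulting time $\tau_{j+1}$. For large $N_{j+1}$ we have $\rho^{-1}|\log\eta_j|\le N_{j+1}/2$, and also
$$\eta_j^\theta=N_{j+1}^{1/4-s}\le\lambda^2N_{j+1}^{(d-1)/2-s}=\lambda\gamma_{j+1}/N_{j+1}.$$
So $\tau_{j+1}\le T(N_{j+1})$, and (20) gives (24) for $j+1$.

*The lower bound.* Put $t_j^*=\tau_j+T(N_j+L_0)$. Since $\tau_{j+1}\ge1/\eta_j$, we have $t_j^*\le\tau_{j+1}$ when $N_{j+1}$ is large. By (19), (25), and Lemma 5.1,
$$(c-C\lambda)\gamma_j\le\|\nabla\beta_j^{t_j^*}\|_\infty\le C\gamma_j .$$
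Since $u^t=\Psi_j\circ(\mathrm{id}+\beta_j^t)$, for small $\lambda$ we conclude that
$$\|\nabla u^{t_j^*}-I\|_\infty\ge\tfrac c2\lambda N_j^{s_*-s},\qquad\text{while}\qquad\log t_j^*\ge2\varepsilon N_j^2 .$$

Also $\|z^{\tau_{j+1}}\|_\infty\le\eta_j+\eta_j^\theta\to0$, so $\|z^t\|_2\to0$ by (3). Take $\lambda$ to be a small fixed multiple of $\delta$. The assertions about the initial map follow from (23), since $N_1$ may be as large as we please. ∎

**6. Twist maps of a ball.** In this section, $\Omega$ is the unit ball of $\mathbb C^{d/2}$. We prove Theorem 1.3 by showing that a bound on $\nabla u^t$ forces the eigenfunction coefficients of the initial twist to decay.

**6.1. The reduced equation.** Consider maps $u^t(x)=e^{i\phi^t(r)}x$, where $r=|x|$. A field $f(r)x$ is a gradient, and a field $f(r)\,ix$ is divergence free and tangent to the boundary. On both kinds of field the Neumann Laplacian acts through
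$$\mathcal Lf=f''+\frac{d+1}rf',\qquad f'(1)+f(1)=0 .$$
This operator is self-adjoint in $L^2((0,1),r^{d+1}dr)$, whose norm and inner product we now use. Equation (1) becomes
$$\partial_t\phi=-e^{2\varepsilon\mathcal L}\sin\phi .\tag{26}$$

This is a globally Lipschitz ODE in $L^2$, and by uniqueness its solution gives the solution of (1). The difference $\phi^t-\phi^0$ is smooth and satisfies the boundary condition. The cost is a multiple of
$$E(t)=\int_0^1(1-\cos\phi^t)\,r^{d+1}dr,\qquad\text{and}\qquad E'=-(e^{2\varepsilon\mathcal L}\sin\phi,\sin\phi).$$

We assume throughout that $\phi^0\in C^1([0,1])$ and $|\phi^0|<\pi$. For comparison, when $\varepsilon=0$ the solution of (26) is $\tan(\phi^t/2)=e^{-t}\tan(\phi^0/2)$, which tends to zero exponentially in $C^1$.

Let $-\mathcal Le_n=\lambda_n^2e_n$ with $\|e_n\|=1$. Then $e_n$ is a multiple of $r^{-d/2}J_{d/2}(\lambda_nr)$, with coefficient comparable to $n^{1/2}$. The standard asymptotics of Bessel functions give
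$$\lambda_{n+1}-\lambda_n\to\pi,\qquad|e_n(1)|\asymp1,\qquad\|e_n\|_\infty\le Cn^{(d+1)/2},\qquad\|1_{r<1/n}\,e_n\|\asymp n^{-1/2}.\tag{27}$$
Integrating the eigenvalue equation, we also find
$$|(1,e_n)|=\lambda_n^{-2}|e_n(1)|\asymp n^{-2}.\tag{28}$$

Let $\Pi_n$ be the projection onto the span of $e_1,\dots,e_n$, and put $t_n=e^{\varepsilon(\lambda_n^2+\lambda_{n+1}^2)}$.

LEMMA 6.1. *There are times $\tau_n\in[t_n/2,t_n]$ such that*
$$\|\Pi_n\sin\phi^{\tau_n}\|+\|(I-\Pi_n)(\phi^{\tau_n}-\phi^0)\|\le Ce^{-cn}.$$

*Proof.* Choose $\tau_n$ with $|E'(\tau_n)|\le2E(0)/t_n$. The square of the first term is then at most $Ce^{2\varepsilon\lambda_n^2}/t_n$. By (26), the second term is at most $Ct_ne^{-2\varepsilon\lambda_{n+1}^2}$. Both bounds equal $Ce^{-\varepsilon(\lambda_{n+1}^2-\lambda_n^2)}$. ∎

**6.2. A necessary condition for a gradient bound.** Let $G_n=\sup_{t\le t_n}\|\nabla u^t\|_\infty$, and note that $G_n\ge1$. Constants may now depend on $\phi^0$.

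PROPOSITION 6.2. *If $n$ is large and $G_n\le n^{1/2}$, there is an integer $k$ with $|k|\le CG_n$ such that*
$$|(\phi^0-2\pi k,e_n)|\le\begin{cases}CG_n^3\,n^{-3/2}\log n&\text{if }d=2,\\ CG_n^4\,n^{-5/2}(\log n)^2&\text{if }d\ge4.\end{cases}$$

*Proof.* Write $G=G_n$. Differentiating $u^t$ along a radius shows that $r|\partial_r\phi^t|\le G$ for $t\le t_n$. For $j\in\{n-1,n\}$, the field $f=(\sin\phi^{\tau_j})\,x$ therefore has Lipschitz constant at most $2G$.

On a convex domain, $|x-x_0|^2+2dh$ is a supersolution of the Neumann heat equation in the time variable $h$. So the heat kernel has second moment at most $2dh$, and
$$\|f-e^{h\Delta}f\|_\infty\le CG\sqrt h .$$
Take $h=C_0n^{-2}\log n$ with $C_0$ large. Lemma 6.1 and (27) give $\|e^{h\Delta}f\|_\infty\le1/n$. Thus
$$r\,|\sin\phi^{\tau_j}(r)|\le\omega:=CGn^{-1}\sqrt{\log n}.$$
Here $\omega\ge1/n$ and $\omega\to0$. It follows that for some integer $k_j$ the function $\psi_j=\phi^{\tau_j}-\pi k_j$ satisfies
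$$|\psi_j|\le\frac{2\omega}r\quad(r\ge2\omega),\qquad|\psi_j|\le1+G\log\frac{2\omega}r\quad(r\le2\omega).\tag{29}$$

If $k_j$ were odd, $E(\tau_j)$ would be close to $2\int_0^1r^{d+1}dr$, which is larger than $E(0)$. So $k_j$ is even, and $E(\tau_{n-1})\le C\omega^2\le Cn^{-1}\log n$.

Suppose $k_{n-1}\ne k_n$. Then $\phi^t(1)$ is an odd multiple of $\pi$ at some time $t\in(\tau_{n-1},\tau_n)$. At that time $E(t)\ge c/G\ge cn^{-1/2}$, which contradicts the monotonicity of $E$. Hence $k_{n-1}=k_n=2k$. Since $\partial_r\phi^t(1)+\phi^t(1)$ is constant in time, $|k|\le CG$.

Lemma 6.1 now says that, in $L^2$,
$$\psi_j=(I-\Pi_j)(\phi^0-2\pi k)+\Pi_j(\psi_j-\sin\psi_j)+O(e^{-cn}).$$
Subtract these identities for $j=n-1$ and $j=n$, and restrict to $r<1/n$. By (27),
$$n^{-1/2}|(\phi^0-2\pi k,e_n)|\le C\sum_{j=n-1}^n\Big(\|1_{r<1/n}\psi_j\|+\|\psi_j-\sin\psi_j\|\Big)+Ce^{-cn}.$$
From (29) we obtain
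$$\|1_{r<1/n}\psi_j\|\le CGn^{-(d+2)/2}\log n,$$
$$\|\psi_j-\sin\psi_j\|\le CG\omega^{(d+2)/2}+C\omega^3\Big(\int_{2\omega}^1r^{d-5}dr\Big)^{1/2}.$$
The sum of these is at most $CG^3n^{-2}\log n$ if $d=2$, and at most $CG^4n^{-3}(\log n)^2$ if $d\ge4$. ∎

**6.3. Proof of Theorem 1.3.** (a) Here $\phi^0=\theta$. By (28), $|(\phi^0-2\pi k,e_n)|\ge c\theta n^{-2}$ for every integer $k$. For large $n$, either $G_n>n^{1/2}$ or Proposition 6.2 applies. In both cases
$$G_n\ge cn^{1/8}(\log n)^{-1/2}.$$
For $t_n\le t\le t_{n+1}$ we have $\log t\asymp n^2$. The assertion follows because $1/17<1/16$.

(b) Choose a nonzero $\chi\in C_c^\infty(\frac14,\frac34)$ with $\chi\ge0$. The Bessel asymptotics give $\|\chi e_n\|_{C^k}\le C_kn^k$, and $(\chi e_n,e_n)\ge c$ for large $n$. For a rapidly increasing sequence $n_j$ and small $\delta>0$, put
$$\phi^0=\delta\,\chi\sum_jn_j^{-1-\alpha}e_{n_j}.$$
This lacunary series has $C^{1,\alpha}$ norm at most $C\delta$. Its partial sums are smooth and compactly supported in $(0,1)$, so their eigenfunction coefficients decay faster than any power. If the $n_j$ grow fast enough, it follows that
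$$(\phi^0,e_{n_j})\ge\tfrac c2\,\delta\,n_j^{-1-\alpha}\qquad\text{for all }j .$$
If the $G_n$ were bounded, Proposition 6.2 and (28) would give $(\phi^0,e_n)=O(n^{-3/2}\log n)$. This is impossible when $\alpha<1/2$. ∎
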